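# How Many Constraints Does Farkas' Lemma Need? Sharp Rates for Smoothly Indexed Convex Systems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

Dinh, Goberna and López proved versions of Fan's theorem, Farkas' lemma and the Kuhn-Tucker conditions whose certificates use finitely many constraints of an infinite convex system. We determine what is lost when only m constraints may be used. Our systems have a bounded constraint set, are indexed by a cube, and have prescribed Hölder smoothness in the index and in the variable. For Farkas' lemma we also assume a Slater point. The exact exponent of the worst-case loss is found in every infinite-dimensional Banach space. For differentiable Slater systems of this kind on a reflexive space, whose constraint set has finite-dimensional normal cones, we also characterize the closed cone constraint qualification.

## 1. Introduction

We study systems

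$$\sigma:=\{f_t(x)\le 0,\ t\in T;\ x\in C\},\qquad T=[0,1]^d,$$

on a real Banach space $X$ with closed unit ball $B$. Here $C\subset B$ is nonempty, closed and convex, and each $f_t:X\to\mathbb R$ is continuous and convex. The solution set is denoted by $A$. Fix $\alpha>0$ and $r\in[1,\infty]$. With the Hölder norms recalled in Section 2, our hypotheses are the following.

(**H**) For each $x\in 2B$, the function $t\mapsto f_t(x)$ satisfies $\|\cdot\|_\alpha\le1$. If $r<\infty$, the function $\tau\mapsto f_t(x+\tau u)$ satisfies $|\cdot|_r\le 1$ for all $t\in T$, $x\in X$ and $u\in B$. If $r=\infty$, each $f_t$ is affine.

(**S**) There is $x_0\in C$ with $f_t(x_0)\le-1/10$ for all $t\in T$.

Thus $r=1$ means Lipschitz constraints, and $r=2$ means Lipschitz derivatives along lines. The numerical constants are only normalizations.

Let $\mathbb R^{(T)}_+$ be the cone of finitely supported nonnegative families $\lambda=(\lambda_t)$. The Farkas lemma of Dinh, Goberna and López [4, Theorem 4.4] certifies lower bounds for $v\in X^*$ on $A$ by such families. The certificates are arbitrarily accurate under a recession condition (**D**), and exact under a closed cone condition (**C**). No bound on their size is given. To see how far that result can be improved in this respect, put

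$$\operatorname{gap}_m(\sigma,v):=\inf_A v-\sup_{\substack{\lambda\in\mathbb R_+^{(T)}\\ |\operatorname{supp}\lambda|\le m}}\ \inf_{x\in C}\Big\{v(x)+\sum_t\lambda_tf_t(x)\Big\}.$$

Let $E_m(X)$ be the supremum of this gap over all $\sigma$ satisfying (**H**) and (**S**) and all $\|v\|\le1$. For $1\le p\le 2$, define

$$\kappa(p):=\max\Big\{\frac\alpha d,\ \ 1-\frac1p+\Big(1-\frac1r\Big)\frac\alpha d\Big\}.$$

Our main result states that, for every infinite-dimensional $X$,

$$E_m(X)=m^{-\kappa(p_*)+o(1)},$$

where $p_*$ is the supremum of the Rademacher types of $X^*$. If $X^*$ has type $p_*$, the estimate is sharp up to constant factors. For example, in an infinite-dimensional Hilbert space with $\alpha=r=2$ and $d>2$, the exact order is $m^{-1/2-1/d}$. This is smaller than both the order $m^{-2/d}$ of grid discretization [14] and the order $m^{-1/2}$ of the dimension-free Helly theorem [1].

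Section 2 collects the tools. Section 3 contains the two main constructions and a sharp quantitative form of Fan's theorem. Section 4 treats Farkas' lemma. Section 5 turns to exact certificates and shows that, for $r>1$, condition (**C**) restricts the geometry of $A$.

## 2. Preliminaries

Given $\beta>0$, write $\beta=k+\vartheta$ with $k=\lceil\beta\rceil-1$. For a $C^k$ function $\varphi$, let $|\varphi|_\beta$ be the largest $\vartheta$-Hölder constant of its partial derivatives of order $k$. Let $\|\varphi\|_\beta$ be the maximum of $|\varphi|_\beta$ and the supremum norms of the derivatives of orders $0,\dots,k$. By Taylor's formula, on a cube of side $\delta$ the function $\varphi$ is within $c|\varphi|_\beta\delta^\beta$ of a polynomial of degree at most $k$. Condition (**H**) also gives

$$|f_t(x)-f_{t'}(x)|\le c|t-t'|^{\min\{\alpha,1\}},\qquad x\in2B.\tag{1}$$

The letter $c$ denotes positive constants which may change from line to line. They depend only on $d,\alpha,r,p$ and, in upper bounds, on the type constant of $X^*$. We write $q$ for the exponent conjugate to $p$.

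As in [4], the characteristic cone of $\sigma$ is the convex cone

$$K:=\operatorname{cone}\Big\{\bigcup_{t\in T}\operatorname{epi}f_t^*\cup\operatorname{epi}\delta_C^*\Big\},$$

and the closed cone constraint qualification is

(**C**) $K$ is weak\*-closed.

Condition (**D**) asks that $K$ be solid and that the constraints and $C$ have no common nonzero recession direction. Since $C$ is bounded, it holds for all our systems in reflexive spaces, with the norm topology on $X^*$.

We use standard facts of convex analysis from [15], and two facts about Rademacher type. Recall that every Banach space has type 1.

**Lemma 2.1** ([9, Proposition 9.11]). *If $X^*$ has type $p$, then independent, finitely valued, mean zero random vectors $\xi_j\in X^*$ satisfy $\mathbb E\|\sum_j\xi_j\|^p\le c\sum_j\mathbb E\|\xi_j\|^p$.*

**Lemma 2.2.** *Let $X$ be infinite-dimensional and $p_*\le p\le2$. For each $n$ there is a linear map $Q:X\to\ell_q^n$ such that $\|Q\|\le1$ and $Q(B)$ contains the open ball of radius $1/2$ about the origin.*

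**Proof.** By the Maurey-Pisier theorem [11], $\ell_p$ is finitely representable in $X^*$. Hence there are $u_1,\dots,u_n\in X^*$ with $\frac12\|a\|_p\le\|\sum a_iu_i\|\le\|a\|_p$ for all $a\in\mathbb R^n$. Put $Qx=(u_i(x))_i$. The support function of the convex set $Q(B)$ is $a\mapsto\|\sum a_iu_i\|$, which gives both assertions. □

The next lemma passes from values to subgradients.

**Lemma 2.3.** *Assume (**H**). Let $(\nu_t)$ be a finitely supported real family with $\sum|\nu_t|\le2$, and suppose that $|\sum\nu_tf_t|\le\eta$ on $2B$, where $\eta>0$. If $\bar x\in B$ and $w_t\in\partial f_t(\bar x)$, then*

$$\Big\|\sum_t\nu_tw_t\Big\|\le c\,\eta^{1-1/r}.$$

**Proof.** If $r=1$, then $\|w_t\|\le1$. If $r=\infty$, use $w_t(u)=f_t(\bar x+u)-f_t(\bar x)$ for $u\in B$.

Otherwise put $l=\lceil r\rceil-1\ge1$. Choose $a_0,\dots,a_l$ such that $\pi'(0)=\sum_i a_i\pi(i/l)$ for all polynomials $\pi$ of degree at most $l$. For $u\in B$ and $0<s\le1$, Taylor's formula gives

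$$\Big|w_t(u)-\frac1s\sum_{i=0}^la_if_t\Big(\bar x+\frac{is}{l}u\Big)\Big|\le cs^{r-1}.$$

Thus $\|\sum\nu_tw_t\|\le c(\eta/s+s^{r-1})$. Since $|f_t|\le1$ on $2B$, we may assume $\eta\le2$ and take $s=(\eta/2)^{1/r}$. □

## 3. Consistency

All our upper bounds come from the following reduction of a multiplier.

**Lemma 3.1.** *Assume (**H**), and let $X^*$ have type $p$. Let $v\in X^*$, $m\ge1$, and let $\lambda\in\mathbb R_+^{(T)}$ have mass $\Lambda=\sum\lambda_t$. Then there is $\lambda'\in\mathbb R_+^{(T)}$ of the same mass, with $|\operatorname{supp}\lambda'|\le m$, such that*

$$\inf_C\Big(v+\sum_t\lambda'_tf_t\Big)\ge\inf_C\Big(v+\sum_t\lambda_tf_t\Big)-c\Lambda m^{-\kappa(p)}.$$

**Proof.** By homogeneity we may suppose $\Lambda=1$. Denote by $L$ and $L'$ the Lagrangians associated with $\lambda$ and $\lambda'$. Let $D$ be the dimension of the space $\mathcal P$ of polynomials on $T$ of degree less than $\alpha$.

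If $m<2(D+1)$, any unit mass at a single index will do, since then $|L-L'|\le2$ on $C$. Otherwise let $n$ be the largest integer with $2(D+1)n^d\le m$. Put $N=n^d$ and $h=n^{-\alpha}$, and note that $N\ge cm$.

Apply Ekeland's principle to $L$ on $C$ with $\varepsilon=m^{-\kappa(p)}$, followed by the subdifferential sum rule. Since $C$ has diameter at most 2, we obtain $\bar x\in C$ and $w_t\in\partial f_t(\bar x)$ such that

$$\Big(v+\sum_t\lambda_tw_t\Big)(x-\bar x)\ge-2\varepsilon,\qquad x\in C.\tag{2}$$

Partition $T$ into $N$ cubes of side $1/n$. If a cube has $\lambda$-mass $\mu>0$, divide the restriction of $\lambda$ to it into $\lceil N\mu\rceil$ equal summands. This writes $\lambda=\sum_j\lambda^j$ with at most $2N$ summands, each supported in one cube and of mass at most $1/N$.

Let $P_j$ be the set of $\nu\ge0$ supported in $\operatorname{supp}\lambda^j$ such that

$$\sum_t(\nu_t-\lambda_t^j)\pi(t)=0\quad(\pi\in\mathcal P),\qquad \sum_t(\nu_t-\lambda_t^j)f_t(\bar x)=0.$$

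This is a polytope containing $\lambda^j$, and each of its vertices has at most $D+1$ nonzero coordinates. Hence there is a random vertex $\nu^j$ with mean $\lambda^j$. Choose these vertices independently and put $\lambda'=\sum_j\nu^j$. In every outcome, $\lambda'$ has mass 1 and at most $m$ nonzero coordinates, and $L'(\bar x)=L(\bar x)$.

Since $\nu^j-\lambda^j$ annihilates $\mathcal P$, Taylor's formula yields

$$\Big|\sum_t(\nu_t^j-\lambda_t^j)f_t(x)\Big|\le \frac{ch}N,\qquad x\in2B.\tag{3}$$

Summing over $j$, we get, in every outcome,

$$\inf_CL'\ge\inf_CL-ch.\tag{4}$$

Next put $\xi_j=\sum_t(\nu^j_t-\lambda^j_t)w_t$. By (3) and Lemma 2.3, applied to $N(\nu^j-\lambda^j)$, we have $\|\xi_j\|\le ch^{1-1/r}/N$. By Lemma 2.1, some outcome satisfies $\|\sum_j\xi_j\|\le cN^{1/p-1}h^{1-1/r}$. For this outcome and $x\in C$, convexity and (2) give

$$\begin{aligned}L'(x)&\ge L'(\bar x)+\Big(v+\sum_t\lambda_tw_t+\sum_j\xi_j\Big)(x-\bar x)\\&\ge\inf_CL-2\varepsilon-cN^{1/p-1}h^{1-1/r}.\end{aligned}\tag{5}$$

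Since $h=N^{-\alpha/d}$, the better of (4) and (5) proves the lemma. □

Estimates (4) and (5) have different sources, so one might hope to combine them into a better one. The next construction shows that this is impossible. It starts from steep linear constraints, which vary too fast in $t$ wherever a coordinate of the variable is large. In that region it replaces them by a single convex function independent of $t$.

**Lemma 3.2.** *Let $1\le p\le2$, with $p>1$ if $r<\infty$. There is $c_1>0$ with the following property. For each $m\ge1$ there are a linear functional $w$ on $\ell_q^{2m}$ and a $C^\infty$ function $(t,z)\mapsto g_t(z)$ on $T\times\ell_q^{2m}$, convex in $z$, such that:*

(*a*) *$(g_t)$ satisfies (**H**) with $1/2$ in place of $1$, $g_t(0)=0$, and $\|w\|\le1/2$. The derivatives of $g_t$ of orders $1\le j\le r$ along unit directions are bounded by $1/2$.*

(*b*) *$\int_Tg_t(z)\,dt\ge w(z)$ for all $z$.*

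(*c*) *For each $J\subset T$ with $|J|\le m$ there is $z$ such that $\|z\|_q\le1/4$, $g_t(z)=0$ for all $t\in J$, and $w(z)\ge c_1m^{-\kappa(p)}$.*

**Proof.** Put $n=\lceil(2m)^{1/d}\rceil$, $h=n^{-\alpha}$ and $s=h^{1/r}$, so that $h\le s\le1$. Fix a nonzero $C^\infty$ function $\psi:\mathbb R^d\to[0,1]$ supported in $(0,1)^d$. Select $2m$ of the $n^d$ grid cubes of side $1/n$ in $T$, and let $\psi_1,\dots,\psi_{2m}$ be the rescaled copies of $\psi$ on them. Define

$$\ell_t(y):=\sum_{i=1}^{2m}\psi_i(t)y_i,\qquad\text{so that}\quad|\ell_t(y)|\le\|y\|_\infty .$$

If $r=\infty$, put $\Phi_t=\ell_t$.

If $r<\infty$, let $\chi$ be the convolution of $\max\{\tau,0\}$ with a smooth even probability density supported in $[-1,1]$. Then $\chi$ is convex, $0\le\chi'\le1$, and all its derivatives of positive order are bounded. Moreover $\chi(\tau)\ge\max\{\tau,0\}$, with equality for $|\tau|\ge1$. Fix the integer $e=\lceil q\rceil$ and set

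$$\gamma(\tau):=2\chi(\tau-2)+2\chi(-\tau-2),\qquad\Gamma(y):=\Big(1+\sum_i\gamma(y_i)^e\Big)^{1/e}-2,$$

$$\Phi_t(y):=\Gamma(y)+\chi\big(\ell_t(y)-\Gamma(y)\big).$$

The function $\gamma$ is nonnegative and convex, vanishes on $[-1,1]$, and is at least $2|\tau|-4$. Hence $\Gamma$ is convex, and

$$\Gamma(y)=-1\ \text{ if }\|y\|_\infty\le1,\qquad\Gamma(y)\ge2\|y\|_\infty-6\ \text{ for all }y.\tag{6}$$

The map $(a,b)\mapsto b+\chi(a-b)$ is convex and nondecreasing in each argument, so $\Phi_t$ is convex. For every $r$ we now have

$$\Phi_t\ge\ell_t,\qquad\Phi_t(y)=0\ \text{ whenever }\|y\|_\infty\le1\text{ and }\ell_t(y)=0.\tag{7}$$

With a small $c_0>0$ independent of $m$, define

$$g_t(z):=c_0h\,\Phi_t(z/s),\qquad w(z):=c_0h\int_T\ell_t(z/s)\,dt.$$

Then (*b*) holds, $g_t(0)=0$, and $\|w\|\le c_0$.

*Smoothness in $z$.* For $r=\infty$, $g_t$ is linear of norm at most $c_0$. Let $r<\infty$, $\|u\|_q\le1$, and $S(\tau)=1+\sum_i\gamma(y_i+\tau u_i)^e$. Note that $\|u\|_e\le1$ and $S\ge1$. For $1\le j\le\lceil r\rceil$, the chain rule and Hölder's inequality give

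$$|S^{(j)}|\le c\sum_{l=1}^{\min\{j,e\}}\sum_i\gamma(y_i+\tau u_i)^{e-l}|u_i|^l\le cS^{1-1/e}.$$

The $j$-th derivative of $S^{1/e}$ is a linear combination of terms $S^{1/e-k}S^{(j_1)}\cdots S^{(j_k)}$ with $k\ge1$ and all $j_i\ge1$. Each term is bounded by $cS^{(1-k)/e}\le c$. So the derivatives of $\Gamma$ along $u$ of orders $1,\dots,\lceil r\rceil$ are bounded independently of $m$, and the same follows for $\Phi_t$.

Consequently the $j$-th derivative of $g_t$ along $u$ is bounded by $cc_0s^{r-j}$. For $r=1$ this is the required Lipschitz bound. For $r>1$ and $l=\lceil r\rceil-1$, the increment of the $l$-th derivative over a distance $\delta$ is at most

$$cc_0s^{r-l}\min\{1,\delta/s\}\le cc_0\delta^{r-l}.$$

In all cases the first derivative bound also gives $|g_t(z)|\le cc_0$ for $\|z\|_q\le2$.

*Smoothness in $t$.* Let $\|z\|_q\le2$ and $y=z/s$. If $\|y\|_\infty\ge7$, then $r<\infty$ and (6) gives $\ell_t(y)-\Gamma(y)\le-1$. So $\Phi_t(y)=\Gamma(y)$ does not depend on $t$.

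If $\|y\|_\infty<7$, the oscillation of $t\mapsto\Phi_t(y)$ is at most 14, and its derivatives of orders $1\le j\le\lceil\alpha\rceil$ are bounded by $cn^j$. Put $k=\lceil\alpha\rceil-1$. The derivatives of $t\mapsto g_t(z)$ up to order $k$ are then bounded by $cc_0$. Those of order $k$ have increments over a distance $\delta$ of at most

$$cc_0hn^k\min\{1,n\delta\}\le cc_0\delta^{\alpha-k}.$$

Thus (*a*) holds for small $c_0$.

*Proof of (c).* At least $m$ of the functions $\psi_i$ vanish on $J$. Let $y$ have the value

$$b:=\min\{1,\ m^{-1/q}/(4s)\}$$

at $m$ such coordinates and the value 0 elsewhere. Put $z=sy$. Then $\|z\|_q\le1/4$, and (7) gives $g_t(z)=0$ for $t\in J$. Finally,

$$w(z)=c_0hb\,mn^{-d}\int\psi\ \ge\ c\min\{h,\ h^{1-1/r}m^{-1/q}\}\ \ge\ c_1m^{-\kappa(p)}.\qquad\square$$

To use Lemmas 2.2 and 3.2 together we take $p=p_*$, except when $p_*=1$ and $r<\infty$. In that case we fix $p\in(1,2]$ with $1-1/p\le\alpha/(rd)$, so that $\kappa(p)=\alpha/d$. In both cases $\kappa(p)=\kappa(p_*)$. This choice is understood in the lower bounds below.

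**Theorem 3.3 (Quantitative Fan's theorem).** *Let $m\ge1$.*

(*i*) *Let $X^*$ have type $p$ and let $\sigma$ satisfy (**H**). Suppose that for each $\lambda\in\mathbb R_+^{(T)}$ with $|\operatorname{supp}\lambda|\le m$ there is $x_\lambda\in C$ with $\sum\lambda_tf_t(x_\lambda)\le0$. Then $\inf_C\max_tf_t\le cm^{-\kappa(p)}$.*

(*ii*) *If $X$ is infinite-dimensional, there is a system satisfying (**H**), with $C=B$, in which any $m$ constraints have a common solution in $C$, although $\max_tf_t\ge cm^{-\kappa(p_*)}$ on $X$.*

**Proof.** (*i*) Given $\varepsilon>0$, (1) provides a finite set $J\subset T$ such that

$$\max_{t\in T}f_t\le\max_{t\in J}f_t+\varepsilon\quad\text{on }C.\tag{8}$$

By the minimax theorem for finitely many convex functions, some $\lambda$ of mass 1 on $J$ satisfies $\inf_C\sum\lambda_tf_t=\inf_C\max_Jf_t$. By Lemma 3.1 with $v=0$ and the hypothesis, this number is at most $cm^{-\kappa(p)}$. Let $\varepsilon\downarrow0$.

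(*ii*) Take $Q:X\to\ell_q^{2m}$ from Lemma 2.2 and $g,w$ from Lemma 3.2. The number $\rho=c_1m^{-\kappa(p_*)}$ is at most $1/8$, by (*a*) and (*c*). Hence $f_t=\frac12(g_t-w+\rho)\circ Q$ satisfies (**H**). Any $m$ constraints have a common solution in $B$ by (*c*), while $\max_tf_t\ge\rho/2$ by (*b*). □

Theorem 3.3 is a quantitative counterpart of [4, Theorem 3.5]. Helly theorems with dimension-free errors and no smoothness in the index are due to Adiprasito, Bárány, Mustafa and Terpai [1] in Euclidean spaces, and to Ivanov [8] in uniformly convex spaces.

The sampling in Lemma 3.1 combines known ideas. Random selection in spaces of type $p$ is Maurey's method [12]. Its improvement by subdivision appears in Bakhvalov [2] and Makovoz [10]. Random finitely supported measures with prescribed moments on each cell were used by Bourgain and Lindenstrauss [3].

## 4. Farkas' Lemma with m Multipliers

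**Theorem 4.1 (Quantitative Farkas' lemma).** *For every $m\ge1$:*

(*i*) *if $X^*$ has type $p$, then $E_m(X)\le cm^{-\kappa(p)}$;*

(*ii*) *if $X$ is infinite-dimensional, then $E_m(X)\ge cm^{-\kappa(p_*)}$.*

**Proof.** (*i*) Let $\sigma$ satisfy (**H**) and (**S**), let $\|v\|\le1$, and take $J$ as in (8). Let $\theta$ be the infimum of $v$ over the points of $C$ satisfying the constraints indexed by $J$. If $x$ is such a point, then

$$\frac{x+10\varepsilon x_0}{1+10\varepsilon}\in A,$$

and this point lies within $20\varepsilon$ of $x$. Hence $\theta\ge\inf_Av-20\varepsilon$.

By Slater's theorem for finite systems, there is $\lambda\ge0$ on $J$ with $\inf_C(v+\sum\lambda_tf_t)=\theta$. Evaluation at $x_0$ gives $-1\le\theta\le1-\frac1{10}\sum\lambda_t$, so $\lambda$ has mass at most 20. Lemma 3.1 now yields $\operatorname{gap}_m(\sigma,v)\le20\varepsilon+cm^{-\kappa(p)}$. Let $\varepsilon\downarrow0$.

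(*ii*) Take $Q:X\to\ell_q^{2m+1}$ from Lemma 2.2, and write $Qx=(\xi(x),z(x))\in\mathbb R\times\mathbb R^{2m}$. With $g,w$ from Lemma 3.2, put

$$C=B,\qquad f_t(x)=g_t(z(x))-\tfrac14\xi(x),\qquad v(x)=\tfrac14\xi(x)-w(z(x)).\tag{9}$$

By (*a*), condition (**H**) holds and $\|v\|\le1$. A point $x_0\in B$ with $Qx_0=(2/5,0)$ gives (**S**). Integrating the constraints over $T$ and using (*b*), we see that $v\ge0$ on $A$.

Let $|\operatorname{supp}\lambda|\le m$. Take $z$ from (*c*) for $J=\operatorname{supp}\lambda$, and $x\in B$ with $Qx=(0,z)$. Then

$$v(x)+\sum_t\lambda_tf_t(x)=-w(z)\le-c_1m^{-\kappa(p_*)}.$$

Hence $\operatorname{gap}_m(\sigma,v)\ge c_1m^{-\kappa(p_*)}$. □

Since $\kappa$ is continuous, we obtain the result announced in the introduction.

**Corollary 4.2.** *If $X$ is infinite-dimensional, then*

$$\lim_{m\to\infty}\frac{\log E_m(X)}{\log m}=-\kappa(p_*).$$

*If moreover $X^*$ has type $p_*$, then $E_m(X)$ has exact order $m^{-\kappa(p_*)}$. In that case, under (**H**) and (**S**), the worst-case number of constraints needed for a certificate of accuracy $\rho$ has order $\rho^{-1/\kappa(p_*)}$ as $\rho\downarrow0$.*

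The second assertion covers Hilbert spaces, where $1-1/p_*=1/2$. It covers $L^a[0,1]$ for $1<a<\infty$, where $1-1/p_*=\min\{1/2,1/a\}$. It also covers $C[0,1]$ and $L^1[0,1]$, where $p_*=1$.

There are two regimes. If $\alpha/(rd)\ge1-1/p_*$, the exponent is $\alpha/d$, as it is in the worst Banach spaces. Below this threshold the geometry of $X$ strictly improves the exponent.

For $p=2$, the system (9) can be built in any Euclidean space of dimension at least $2m+1$. So the same order is sharp for semi-infinite programs with that many variables.

The system (9) depends on $m$. The following example shows that in $\ell_q$, and in particular in Hilbert space, the exponent cannot be improved even for a single fixed problem.

**Example 4.3.** Let $X=\ell_q$ with $2\le q<\infty$, so that $p_*=p$. Write $x=(\xi,z^1,z^2,\dots)$ with $z^j\in\mathbb R^{2^{j+1}}$. Let $g^j,w^j$ be given by Lemma 3.2 for $m=2^j$. Put $C=B$ and

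$$f_t(x)=\sum_{j\ge1}\frac{g^j_t(z^j)}{2j^2}-\frac\xi4,\qquad v(x)=\frac\xi4-\sum_{j\ge1}\frac{w^j(z^j)}{2j^2}.$$

The bounds in (*a*) justify termwise differentiation and integration. Since $\sum_j(2j^2)^{-1}<1$, conditions (**H**) and (**S**) hold, $\|v\|\le1$, and $v\ge0$ on $A$.

Given $m$, take the least $j\ge1$ with $2^j\ge m$. Evaluate the Lagrangian at the point whose $j$-th block is supplied by (*c*) and whose other coordinates vanish. This gives

$$\operatorname{gap}_m(\sigma,v)\ge\frac{c\,m^{-\kappa(p)}}{\log^2(m+1)}\qquad\text{for all }m\ge1.$$

Dual problems with restricted multiplier supports are studied qualitatively by Dinh, Goberna, López and Volle [5]. Still [14] obtained discretization errors of first and second order in the mesh size for semi-infinite programs.

The closest quantitative work that we know is that of Siegel and Xu [13]. They prove the rate $m^{-1/2-\alpha/d}$ for $m$-term approximation, with signed coefficients, from smoothly parametrized dictionaries in spaces of type 2. This is our exponent for $p=2$ and $r=\infty$, and we do not claim that exponent as new. To our knowledge, the dependence on $r$, the change of regime, and the matching lower bounds for convex systems in every infinite-dimensional Banach space are new.

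## 5. Optimality Conditions and the Closed Cone Condition

Under (**C**), a minimizer $x$ of $v\in X^*$ on $A$ satisfies a Kuhn-Tucker condition with finitely many constraints [4, Theorem 5.5 and Remark 5.6]. For Gâteaux differentiable constraints it reads

$$-v\in N_C(x)+\operatorname{cone}G(x),\qquad G(x):=\{\nabla f_t(x)\mid t\in T,\ f_t(x)=0\},\tag{10}$$

where $N_C(x)$ is the normal cone. In finite dimensions, Slater's condition suffices for this when the system is continuous and compactly indexed (see [7]). We now find what else is needed in infinite dimensions.

**Lemma 5.1.** *Let $X$ be reflexive and assume (**S**). Suppose that each $f_t$ is Gâteaux differentiable and that, for $x\in2B$, the function $t\mapsto f_t(x)$ is continuous and bounded by 1 in absolute value. If $\operatorname{conv}G(x)$ is norm closed for every $x\in A$, then (**C**) holds.*

**Proof.** Let $(u,\rho)$ lie in the weak\* closure of $K$. Then $u\le\rho$ on $A$ by [4, Theorem 4.1]. As $A$ is weakly compact, $u$ attains its maximum on $A$ at some $x$.

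The function $F=\sup_tf_t$ is continuous on the interior of $2B$, and $F(x_0)<0$. Hence $u\in N_C(x)+\mu\,\partial F(x)$ for some $\mu\ge0$ with $\mu F(x)=0$. If $F(x)=0$, then $\partial F(x)$ is the weak\*-closed convex hull of $G(x)$, by [15, Theorem 2.4.18] applied to the functions $f_t+\delta_{2B}$. By reflexivity and the hypothesis, this hull is $\operatorname{conv}G(x)$.

In either case $u=z+\sum\lambda_t\nabla f_t(x)$, with $z\in N_C(x)$ and $\lambda\in\mathbb R^{(T)}_+$ supported on active indices. For these indices $f_t^*(\nabla f_t(x))=\nabla f_t(x)(x)$, and also $\delta_C^*(z)=z(x)$. Thus $(u,u(x))\in K$. Since $(0,1)\in K$, we get $(u,\rho)\in K$. □

**Remark 5.2.** For the systems (9), each $G(x)$ is a compact subset of a finite-dimensional space. So in reflexive spaces these systems satisfy both (**C**) and (**D**). Adding both regularity conditions of [4] therefore does not improve the rates in Corollary 4.2.

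**Theorem 5.3.** *Let $\sigma$ satisfy (**S**) and (**H**) with $r>1$. Suppose that $N_C(x)$ is finite-dimensional for every $x\in C$, as happens when $C$ is a Hilbert ball.*

(*i*) *If $x\in A$ and $N_A(x)$ is infinite-dimensional, then (10) holds only for a meagre subset of the set $-N_A(x)$ of linear objectives minimized at $x$.*

(*ii*) *If (**C**) holds, then $N_A(x)$ is finite-dimensional for every $x\in A$. The converse is true when $X$ is reflexive.*

**Proof.** Since $r>1$, each $f_t$ is Gâteaux differentiable. Apply Lemma 2.3 to the difference of the unit masses at $t$ and $t'$. Together with (1), it shows that $t\mapsto\nabla f_t(x)$ is Hölder continuous in norm for each $x\in C$.

(*i*) The right-hand side of (10) is contained in the union of the sets

$$M_j=\Big\{z+\sum_{i=1}^j\lambda_i\nabla f_{t_i}(x)\ \Big|\ z\in N_C(x),\ \|z\|\le j,\ \lambda_i\in[0,j],\ t_i\in T\Big\},\qquad j\in\mathbb N.$$

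Each $M_j$ is a Hölder image of a compact subset of a Euclidean space. So it is compact and has finite Hausdorff dimension. On the other hand, every nonempty relatively open subset of the infinite-dimensional convex set $N_A(x)$ contains simplices of all dimensions. Hence each $M_j\cap N_A(x)$ is nowhere dense in $N_A(x)$.

(*ii*) Under (**C**), condition (10) holds for every $v\in-N_A(x)$. This set is norm closed, so the first assertion follows from (*i*) and Baire's theorem.

Conversely, $G(x)$ is a compact subset of $N_A(x)$. If this cone is finite-dimensional, then $\operatorname{conv}G(x)$ is compact, and Lemma 5.1 applies. □

Goberna, Jeyakumar and López [6] showed that closed cone conditions are necessary as well as sufficient for the nonasymptotic Farkas lemma. Theorem 5.3 adds that, for these smooth Slater systems on reflexive spaces, (**C**) depends only on the set $A$. It cannot be restored by passing to another description of the same kind.

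**Example 5.4.** Let $X=\ell_2$ with coordinates $(\xi,z_1,z_2,\dots)$, and let $C=B$, $T=[0,1]$ and

$$f_t(x)=\frac1{12}\sum_{i\ge1}\frac{t^i}{i!}z_i-\frac\xi4.$$

Then (**S**) holds, and (**H**) holds with $r=\infty$ for every $\alpha$. All constraints are active at 0, and their gradients span an infinite-dimensional space. Hence (**C**) fails for this system, and for every description of its solution set that satisfies the hypotheses of Theorem 5.3.

Our last example shows that Hölder dependence on the index cannot be weakened in Theorem 5.3.

**Example 5.5.** Let $\omega:(0,1]\to(0,\infty)$ satisfy $\sup_\delta\delta^\theta/\omega(\delta)<\infty$ for every $\theta>0$. One such modulus is $\omega(\delta)=\exp(-\sqrt{\log(1/\delta)})$.

Let $(\varphi_1,\varphi_2):[0,1]\to[0,1]^2$ be a Hölder continuous Peano curve. Following a classical construction, put $\pi_i=\varphi_1\circ\varphi_2^{\,i-1}$, where the power denotes iteration. By induction, $(\pi_1,\dots,\pi_j,\varphi_2^{\,j})$ maps onto $[0,1]^{j+1}$. By compactness, $(\pi_i)_{i\ge1}$ maps onto $[0,1]^{\mathbb N}$.

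Each $\pi_i$ is Hölder continuous. So we can choose $\varepsilon_i>0$ with $\sum\varepsilon_i\le1/4$ such that $a(t)=(\varepsilon_i\pi_i(t))_i\in\ell_2$ satisfies

$$\|a(t)-a(t')\|\le\omega(|t-t'|),\qquad t\ne t'.$$

With $X$, $C$ and $T$ as in Example 5.4, let $f_t(x)=\langle a(t),z\rangle-\xi/4$. This system satisfies (**S**). The range of $a$ is the compact convex set $\prod_i[0,\varepsilon_i]$, so every $G(x)$ is compact and convex. By Lemma 5.1, (**C**) holds. Nevertheless $N_A(0)\supset G(0)$ is infinite-dimensional.
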